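\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\Wone}{\ensuremath{\mathsf{W[1]}}}
\newcommand{\MinNN}[1]{\ensuremath{#1}\textup{-\texttt{MinNN}}}
\DeclareMathOperator{\opt}{opt}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Reducing Nearest Neighbor Training Sets Exactly:\\ Inapproximability and Tight Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{reduced training set} of a set $P$ of $n$ labelled points in $\R^d$ is a subset that induces the same nearest-neighbor classification on all of $\R^d$. Rohrer and Weber proved that finding a smallest one is \NP-hard for $d\geq 2$. We show that for $d\geq 3$ one can hardly do better than keeping every point. For each $\varepsilon>0$ there is a $\delta>0$ such that it is \NP-hard to tell whether $n^{\varepsilon}$ points suffice or $n-n^{1-\delta}$ points are needed. This holds for two labels in $\R^3$, even if the decision boundary is the surface of a fixed cube. In the plane, we strengthen \NP-hardness to \Wone-hardness in the solution size $k$, and we give an $n^{O(\sqrt k)}$-time algorithm whose exponent is optimal under the Exponential Time Hypothesis.
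\end{abstract}

\section{Introduction}
A nearest-neighbor classifier stores a \emph{training set} of labelled points in $\R^d$ and answers a query with the label of the closest stored point. Its memory use and query time grow with the training set, so one would like to store as few points as possible. The reduction is \emph{lossless} if no query anywhere in $\R^d$ changes its answer.

The standard lossless method keeps the \emph{relevant} points, those whose individual removal would change the classification. These can be found efficiently~\cite{clarkson,eppstein,flores}. Eppstein~\cite{eppstein} pointed out that they need not form a smallest subset with the same classification, and expected such a subset to be much harder to find in high dimensions. Rohrer and Weber~\cite{rw} showed that the relevant points are optimal in general position, that the problem is polynomial on the line, and that it is \NP-complete for two labels in every fixed dimension $d\geq 2$.

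Their reduction saves one point per satisfied clause, in a construction whose other parts are much larger. It leaves open whether the optimum can be approximated well, and whether it can be found quickly when it is small. In this paper we answer the first question negatively for $d\geq 3$, with an essentially extreme gap, and the second negatively for all $d\geq 2$.

\subsection{Definitions}
We use the terminology of~\cite{rw}. Input points have rational coordinates, and $|x|$ denotes the Euclidean norm.

\begin{definition}
A \emph{labelled point set} $(m,P,c)$ consists of a set $P$ of $n$ points in $\R^d$ and a map $c:P\to[m]$. For nonempty $Q\subseteq P$ and $x\in\R^d$, let $f_Q(x)$ be the set of labels of the nearest neighbors of $x$ in $Q$.
\end{definition}

\begin{definition}
A nonempty set $Q\subseteq P$ is a \emph{reduced training set} if $f_Q=f_P$. The smallest size of such a set is $\opt(P)$. The problem \MinNN{d} asks whether $\opt(P)\leq k$ for given $(m,P,c)$ and $k$.
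\end{definition}

\begin{definition}
For $m=2$ we call the labels \emph{red} and \emph{blue}. A labelled point set \emph{draws} $K\subseteq\R^d$ if $K$ is the union of the closed Voronoi cells of its red points.
\end{definition}

The union of the blue cells is then the closure of $\R^d\setminus K$. So if $P$ draws $K$, its reduced training sets are exactly the subsets that draw $K$. The Exponential Time Hypothesis (ETH) states that 3SAT on $a$ variables cannot be solved in time $O(2^{\gamma a})$, for some $\gamma>0$~\cite{ipz}.

\subsection{Results}
We begin with a simple positive statement, which shows how large a gap one can hope to prove.

\begin{proposition}\label{prop:discard}
For fixed $d$, a reduced training set with at most $n-\lfloor n/(\opt(P)+1)\rfloor$ points can be computed in polynomial time.
\end{proposition}

Next, we determine how the running time in the plane depends on $k$.

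\begin{theorem}\label{thm:plane}
\MinNN{2} can be solved in time $n^{O(\sqrt k)}$ for any number of labels. Already for two labels it is \Wone-hard with parameter $k$, and under ETH it has no $g(k)\,n^{o(\sqrt k)}$-time algorithm for any computable $g$.
\end{theorem}

One dimension higher, trying all subsets is close to optimal.

\begin{theorem}\label{thm:exact}
Under ETH, \MinNN{3} has no $2^{o(n)}$-time algorithm and no $g(k)\,n^{o(k/\log k)}$-time algorithm for any computable $g$, even if $m=2$ and $P$ draws the cube $[-1,1]^3$.
\end{theorem}

Our main result is that approximation does not help in this dimension.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$ there is a $\delta>0$ such that it is \NP-hard to distinguish between
\[ \opt(P)\leq n^{\varepsilon} \qquad\text{and}\qquad \opt(P)\geq n-n^{1-\delta} \]
for labelled point sets in $\R^3$, even if $m=2$ and $P$ draws the cube $[-1,1]^3$. In particular, it is \NP-hard to approximate $\opt(P)$ within a factor of $n^{1-\varepsilon}$.
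\end{theorem}

Appending zero coordinates does not change which subsets are reduced training sets. Hence each lower bound also holds in all larger dimensions.

\subsection{Discussion}
Keeping every point is an $n$-approximation, so the exponent $1-\varepsilon$ in Theorem~\ref{thm:main} is best possible. The gap says more: even when all but $n^{0.01}$ points could be discarded, no polynomial-time algorithm can always discard one percent of them, unless $\mathsf{P}=\NP$. The term $n^{1-\delta}$ cannot be dropped, since Proposition~\ref{prop:discard} distinguishes the two cases in polynomial time whenever $\delta>\varepsilon$.

In the reduction of~\cite{rw}, the decision boundary follows a drawing of the input formula. In Theorems~\ref{thm:exact} and~\ref{thm:main} all instances induce the same classifier, and the difficulty lies entirely in which points are available to represent it. Like all hard instances, ours are not in general position.

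We do not determine the approximability in the plane. Theorem~\ref{thm:plane} excludes $(1+\varepsilon)$-approximations in time $g(1/\varepsilon)\,n^{O(1)}$ unless $\mathsf{FPT}=\Wone$, but whether there is a polynomial-time constant-factor approximation for $d=2$ remains open.

\subsection{Related Work}
Output-sensitive algorithms for the relevant points were given by Clarkson~\cite{clarkson}, Eppstein~\cite{eppstein} and Flores-Velazco~\cite{flores}, among others. To our knowledge, the \NP-completeness theorem of Rohrer and Weber~\cite{rw} is the only earlier hardness result for \MinNN{d}. Heath and Kasif~\cite{heath} proved \NP-hardness of a related planar problem in which the sites may be placed freely.

Much more is known about \emph{consistent subsets}~\cite{hart}, which only have to classify the points of $P$ correctly. Finding a smallest one is \NP-hard in the plane~\cite{wilfong} and hard to approximate in general metric spaces~\cite{gkn}. Biniaz et al.~\cite{biniaz} gave an $n^{O(\sqrt k)}$-time algorithm in the plane, and Chitnis~\cite{chitnis} proved parameterized lower bounds. These lower bounds do not carry over to our problem, because a consistent subset may move the decision boundary.

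Our three-dimensional reductions pass through a dual-Horn minimization problem. It is closely related to finding a minimum satisfying assignment of a monotone circuit, whose inapproximability was studied by Alekhnovich et al.~\cite{abmp}, Dinur and Safra~\cite{ds} and Marx~\cite{marxmono}.

\subsection{Proof Techniques}
As in~\cite{rw}, the lower bounds rest on the fact that each wall of the decision boundary must be the bisector of two selected points. In the plane we reduce from a grid tiling problem, using one octagon per grid cell. The matching algorithm guesses separators of the Voronoi diagram of the solution, following Marx and Pilipczuk~\cite{mp} and Biniaz et al.~\cite{biniaz}. The latter perturb the input into general position. This would change our optimum, so we give a version that tolerates degeneracy.

The main new ingredient is an embedding of arbitrary constraints of the form ``if $v$ is selected, then so is some element of $D$'' into a training set that draws the cube. We place points just above and below a tiny saddle surface at the center of the cube. Along one line on the top facet, their distances essentially depend only on the first coordinate. Along one line on the bottom facet, they essentially depend only on the second. A point with no mirror image in a facet must be shielded from that facet by other points, and this lets rows and columns of the saddle act as wires that cross freely. The embedding has linear size and preserves the optimum up to an additive constant.

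It then remains to produce a gap for such constraints. We need one in which almost everything is forced, and we prove it in full. It combines known ideas: a conjunction over a perfect hash family, as in Marx~\cite{marxmono}; gap creation by dispersers, as in Umans~\cite{umans}; and self-composition, as in Alekhnovich et al.~\cite{abmp}. The disperser is built from the expanders of Guruswami, Umans and Vadhan~\cite{guv}.

\subsection{Paper Overview}
Section~\ref{sec:basic} contains two basic tools and the proof of Proposition~\ref{prop:discard}. Theorem~\ref{thm:plane} is proved in Section~\ref{sec:plane}. Section~\ref{sec:cube} gives the embedding and Theorem~\ref{thm:exact}, and Section~\ref{sec:gap} completes the proof of Theorem~\ref{thm:main}.

\section{Test Points and Mirror Images}\label{sec:basic}
Consider the arrangement of the bisecting hyperplanes of all pairs of points of $P$, and pick one \emph{test point} in the interior of each full-dimensional cell. For fixed $d$ this takes polynomial time. A test point has different distances to any two points of $P$.

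\begin{observation}\label{obs:test}
A nonempty set $Q\subseteq P$ is a reduced training set if and only if $f_Q$ and $f_P$ agree on all test points.
\end{observation}

Indeed, each closed Voronoi cell of $Q$ is a union of closed full-dimensional cells of the arrangement. So $f_Q$ is determined by its values on the test points, and the same holds for $f_P$.

\begin{proof}[Proof of Proposition~\ref{prop:discard}]
Given $S\subseteq P$, repeat the following while $S$ is nonempty and misclassifies some test point: delete from $S$ the nearest neighbor of that test point. Any subset of $S$ containing the deleted point misclassifies the same test point. So if $S$ contains a reduced training set, the process never deletes one of its points, and it ends with a reduced training set.

For each $k<n$, split $P$ into $k+1$ parts of size at least $\lfloor n/(k+1)\rfloor$ and run the process on the complement of each part. Return the smallest nonempty result, or $P$ if there is none. For $k=\opt(P)$, some part is disjoint from an optimal solution.
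\end{proof}

\begin{lemma}\label{lem:mirror}
Let $K$ be a finite union of pairwise disjoint, compact, full-dimensional convex polytopes. Let $Q$ be a nonempty finite set of red points in the interior of $K$ and blue points outside $K$.
\begin{enumerate}[label=(\alph*)]
\item If every point of $\partial K$ has at least two nearest neighbors in $Q$, then $Q$ draws $K$.
\item Suppose that $Q$ draws $K$, and let $x$ lie on a facet $F$ of one of the polytopes $K'$. Then some nearest neighbor of $x$ in $Q$ is a red point in $K'$ whose mirror image in the hyperplane of $F$ also belongs to $Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The interior of each Voronoi cell is connected, avoids $\partial K$ and contains its site. It therefore lies inside $K$ if the site is red, and outside $K$ otherwise. The claim follows by taking closures.

(b) First let $x\in F$ lie on no bisector of two points of $Q$ other than the hyperplane of $F$. It belongs to a red cell and a blue cell, whose sites must then be mirror images in this hyperplane. The red cell is convex, lies in $K$ and meets $K'$, so its site lies in $K'$. Such points $x$ are dense in $F$. As there are finitely many cells, all closed, the claim extends to all of $F$.
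\end{proof}

We also use repeatedly that if $p$ and $x$ lie in a convex polytope, then $x$ is at least as close to $p$ as to the mirror image of $p$ in any facet.

\section{The Two-Dimensional Case}\label{sec:plane}
This section proves Theorem~\ref{thm:plane}, starting with the upper bound.

\subsection{The Algorithm}
Fix a box $B$ that contains $P$ and all test points in its interior. A \emph{sector} is a closed triangle in $B$ with a distinguished corner in $P$, its \emph{apex}, whose other two corners are vertices of the arrangement of all bisectors and the four lines bounding $B$. There are $n^{O(1)}$ sectors. A point $p$ \emph{respects} a sector if every point of the sector is at least as close to the apex as to $p$. This can be checked at the corners.

A subproblem $(A,C,Y,\ell)$ consists of disjoint sets $A,C\subseteq P$, a set $Y$ of test points and a budget $\ell$. A set $Z\subseteq C$ is \emph{feasible} if $A\cup Z$ is nonempty and classifies $Y$ as $P$ does. The following procedure returns a feasible set or fails.

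If $\ell=0$, test $Z=\emptyset$. Otherwise, try every nonempty family $\mathcal T$ of at most $c_0\sqrt{|A|+\ell}$ sectors with apexes in $A\cup C$, where $c_0$ is a sufficiently large constant. Let $A'$ be $A$ together with the apexes, and let $C'$ consist of the points of $C\setminus A'$ that respect all sectors of $\mathcal T$. For each connected component $U$ of $B\setminus\bigcup\mathcal T$, solve
\[ (A',\ C'\cap U,\ Y\cap U,\ \lfloor 2\ell/3\rfloor) \]
recursively. If no call fails, form the union of $A'\setminus A$ and the returned sets. Return a smallest feasible set formed in this way, and fail if there is none.

\begin{lemma}
If there is a feasible set of size at most $\ell$, the procedure returns a smallest feasible set.
\end{lemma}
\begin{proof}
We use induction on $\ell$, the case $\ell=0$ being clear. Let $Z$ be a smallest feasible set. Clip the Voronoi diagram of $A\cup Z$ to $B$ and join each site to the vertices of its cell. This triangulates $B$ into $O(|A|+\ell)$ sectors, each respected by all points of $Z$. Let every point of $Z$ put weight one on one of its own sectors.

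By the planar separator theorem~\cite{lt}, a vertex-weighted planar graph on $t$ vertices has $O(\sqrt t)$ vertices whose removal leaves components with at most $2/3$ of the total weight each. Let $\mathcal T$ be such a separator of the dual graph of the triangulation, made nonempty if necessary. The procedure tries this family. Every point of $Z\setminus A'$ belongs to $C'$ and lies outside $\bigcup\mathcal T$.

Let $U$ be a component of $B\setminus\bigcup\mathcal T$. The sectors of the triangulation that contain a given point of $U$ are not in $\mathcal T$, are connected in the dual graph, and cover a neighborhood of that point in $B$. So all sectors meeting $U$ lie in one component of the dual graph without $\mathcal T$, and $|Z\cap U|\leq 2\ell/3$.

Now let $y\in Y$ and $p\in C'$, and suppose that the segment $yp$ meets a sector of $\mathcal T$ with apex $s$ in a point $x$. Then
\[ |y-s|\leq |y-x|+|x-s|\leq |y-x|+|x-p|=|y-p|, \]
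and $|y-s|\neq|y-p|$ since $y$ is a test point. Hence, for every $Z'\subseteq C'$, the nearest neighbor of $y$ in $A'\cup Z'$ lies in $A'\cup(Z'\cap U)$ if $y\in U$, and in $A'$ if $y\in\bigcup\mathcal T$. It follows that $Z\cap U$ is feasible for the call on $U$. It also follows that replacing each $Z\cap U$ by the set returned for $U$ keeps $Z$ feasible. By induction, this does not increase its size.
\end{proof}

By Observation~\ref{obs:test}, the call $(\emptyset,P,Y,k)$ with all test points decides \MinNN{2}. We may assume $2\leq k\leq n$. The recursion has depth $O(\log k)$, and the budget at depth $j$ is $\ell_j\leq(2/3)^jk$. Let $\alpha$ be the largest value of $|A|$ in any call. Then
\[ \alpha\leq \sum_j c_0\sqrt{\alpha+\ell_j}=O(\sqrt\alpha\log k+\sqrt k). \]
This gives $\alpha=O(\sqrt k)$, so the sum is $O(\sqrt k)$ as well. A call at depth $j$ takes $n^{O(\sqrt{\alpha+\ell_j})}$ steps and recursive calls. The total time is thus $n^{O(\sqrt k)}$.

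\subsection{The Lower Bound}
\begin{definition}
An instance of \emph{Grid Tiling with $\leq$} consists of sets $S_{i,j}\subseteq[N]^2$ for $i,j\in[\kappa]$. A pair $s\in S_{i,j}$ and a pair $s'\in S_{i+1,j}$ are \emph{compatible} if $s_1\leq s'_1$. A pair $s\in S_{i,j}$ and a pair $s'\in S_{i,j+1}$ are \emph{compatible} if $s_2\leq s'_2$. The task is to choose one pair from each set so that all neighboring choices are compatible.
\end{definition}

This problem is \Wone-hard with parameter $\kappa$, and under ETH it has no $g(\kappa)N^{o(\kappa)}$-time algorithm~\cite[Chapter~14]{cygan}.

Call a family of nonempty subsets $S'_{i,j}\subseteq S_{i,j}$ \emph{supported} if each of its pairs has a compatible pair in each neighboring subset. Solutions are the supported families of singletons. We repeatedly delete pairs that have no compatible pair in some neighboring set. This destroys no solution, so if a set becomes empty the answer is no. We may therefore assume that the whole family is supported.

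We may also assume that $N$ exceeds any absolute constant. All $o(1)$ terms below are uniform as $N\to\infty$. Put $\mu=N^{-4}$, and let $K_{i,j}$ be the translate of the octagon
\[ \{(x,y) : |x|\leq1,\ |y|\leq1,\ |x|+|y|\leq 1+N^{-2}\} \]
with center $z_{i,j}=(4+\mu/2)(i,j)$. Let $K$ be the union of these octagons. For each $s\in S_{i,j}$, the set $P$ contains the red point $z_{i,j}-\mu s$ and, in blue, its mirror images in the eight sides of $K_{i,j}$. Relative to $z_{i,j}$, these nine points lie within $o(1)$ of $(0,0)$, $(\pm2,0)$, $(0,\pm2)$ and $(\pm1,\pm1)$.

Let $p$ and $p'$ be the red points of $s\in S_{i,j}$ and $s'\in S_{i+1,j}$. Relative to $z_{i,j}$, their mirror images in the two vertical sides facing each other are
\[ q=(2+\mu s_1,\,-\mu s_2),\qquad q'=(2+\mu(s'_1+\tfrac12),\,-\mu s'_2). \]
These sides have length $2N^{-2}$. For $x$ on the right side of $K_{i,j}$ and $x'$ on the left side of $K_{i+1,j}$, expanding the squares shows that
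\begin{equation}\label{eq:facing}
|x-q'|^2-|x-p|^2\quad\text{and}\quad|x'-q|^2-|x'-p'|^2\quad\text{are both}\quad 2\mu\bigl(s'_1-s_1+\tfrac12+o(1)\bigr).
\end{equation}
So both are positive if $s$ and $s'$ are compatible, and negative otherwise. The same holds for vertical neighbors. Since $q\neq q'$, all mirror images in the construction are distinct.

\begin{lemma}\label{lem:supported}
The red points of a supported family, together with all their mirror images, draw $K$.
\end{lemma}
\begin{proof}
Fix $K_{i,j}$. We claim that for every selected point $v$, some selected red point $p\in K_{i,j}$ satisfies $|x-p|\leq|x-v|$ for all $x\in K_{i,j}$. This is clear if $v$ comes from $S_{i,j}$. Otherwise it suffices to check the vertices $x$ of $K_{i,j}$. Each vertex lies on a short side and has distance $1+o(1)$ from all red points of $K_{i,j}$. The only points from other cells within distance $2$ of it are the mirror images in the facing side of the neighboring octagon. If $v$ is such a mirror image, choose $p$ from a pair compatible with the pair of $v$ and apply~\eqref{eq:facing}. If not, any $p$ works.

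Thus every point on a side of $K_{i,j}$ has a red nearest neighbor in $K_{i,j}$. The mirror image of this neighbor in that side is equally close, and Lemma~\ref{lem:mirror}(a) applies.
\end{proof}

By Lemma~\ref{lem:supported}, $P$ draws $K$, and a solution of the tiling instance gives a reduced training set of size $k=9\kappa^2$.

Conversely, let $Q$ be a reduced training set of size at most $9\kappa^2$. By Lemma~\ref{lem:mirror}(b), for each side of each octagon, $Q$ contains a red point of that octagon and its mirror image in that side. Counting shows that $Q$ consists of exactly one red point per octagon and its eight mirror images. Suppose that two neighboring choices were incompatible. Then~\eqref{eq:facing} would give a point on a side of an octagon whose red point is not a nearest neighbor of it, contradicting Lemma~\ref{lem:mirror}(b). So $Q$ yields a solution. As $k=9\kappa^2$ and $n\leq 9\kappa^2N^2$, Theorem~\ref{thm:plane} follows.

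\section{Drawing the Cube}\label{sec:cube}
Theorems~\ref{thm:exact} and~\ref{thm:main} both use the following intermediate problem.

\begin{definition}
A \emph{demand system} consists of a finite set $V$ of \emph{items}, one of which is the \emph{root}, and for each item $v$ a list of $\deg(v)\geq1$ nonempty subsets of $V$, its \emph{demands}. A set $X\subseteq V$ is \emph{closed} if it contains the root and intersects every demand of every item in $X$. The \emph{weight} of $X$ is $w(X)=\sum_{v\in X}(6\deg(v)-2)$, and $w^*$ is the smallest weight of a closed set. The \emph{size} of the system is $\sum_D|D|$ and its \emph{excess} is $e=\sum_D(|D|-1)$, where both sums run over the demands of all items.
\end{definition}

\begin{lemma}\label{lem:embed}
Given a demand system, one can compute in polynomial time a set $P\subset\R^3$ of red and blue points that draws $[-1,1]^3$ and satisfies
\[ |P|=w(V)+2e+58\qquad\text{and}\qquad w^*\leq\opt(P)\leq w^*+58. \]
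\end{lemma}

We first encode the system by tokens on a grid, and then place the grid inside the cube.

\subsection{Tokens}
Number the demands $D_1,\dots,D_N$ so that those of each item are consecutive, and let $j(v)$ be the number of the first demand of $v$. Let $D_0$ consist of the root. Call $j$ \emph{last} if $j=0$ or $D_j$ is the last demand of its item. For each $j\in\{0,\dots,N\}$ we create
\begin{itemize}
\item an \emph{upper token} $t_j$, at $(4j,4j+2)$ if $j$ is last and at $(4j,4j+3)$ otherwise;
\item for each $v\in D_j$, a \emph{lower token} at $(4j(v),4j+2)$;
\item if $j$ is not last, a lower token at $(4j+4,4j+4)$, the \emph{link} of $j$.
\end{itemize}
An upper token at $(a,b)$ \emph{supplies} column $a$. It \emph{needs} row $b$ if $b$ is even, and both rows $b\pm1$ if $b$ is odd. A lower token at $(a,b)$ supplies row $b$ and needs column $a$. All supplied rows and columns are even, and all needed ones are even and at least $2$. A set of tokens is \emph{stable} if it contains $t_0$ and supplies everything its members need. There are $w(V)/2+e+2$ tokens, and together they form a stable set.

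\begin{lemma}\label{lem:tokens}
A smallest stable set has $w^*/2+2$ tokens.
\end{lemma}
\begin{proof}
Let $X$ be closed. For $j=0$ and for each demand $D_j$ of an item of $X$, take $t_j$, the lower token of one $v\in D_j\cap X$, and the link of $j$ if it exists. This is a stable set of $w(X)/2+2$ tokens.

Conversely, let $T$ be stable and put $X=\{v:t_{j(v)}\in T\}$. Suppose that $t_j\in T$. Then $T$ has a lower token in row $4j+2$, and hence contains $t_{j(v)}$ for some $v\in D_j$. If $j$ is not last, $T$ also contains the link of $j$, and hence $t_{j+1}$. So $X$ is closed and $|T|\geq w(X)/2+2$.
\end{proof}

\subsection{The Point Set}
Let $M$ be the maximum of $4N+4$ and a sufficiently large absolute constant, and put $\mu=M^{-4}$. All asymptotic terms below are uniform as $M\to\infty$. Define
\[ \pi(a,b,s)=\Bigl(\mu a,\ \mu b,\ \mu^2\bigl(\tfrac{b^2-a^2}{2}+s\bigr)\Bigr). \]
We identify an upper token at $(a,b)$ with the red point $\pi(a,b,1)$, and a lower token with the red point $\pi(a,b,-1)$. Nine further red points form the \emph{frame}. They are the four \emph{posts} $\pi(\pm2M,0,0)$ and $\pi(0,\pm2M,0)$, and
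\[ g_\pm=(1+\mu^3)\bigl(0,\pm\tfrac35,\tfrac15\bigr),\qquad h_\pm=\bigl(\pm\tfrac9{41},0,-\tfrac1{41}\bigr),\qquad u=\bigl(0,\tfrac5{13},\tfrac1{13}\bigr). \]
The facets $x_3=1$, $x_3=-1$ and $x_2=1$ of the cube are its \emph{top}, \emph{bottom} and \emph{front}. The blue points are the following mirror images of red points.
\begin{center}
\begin{tabular}{ll}
red points & mirrored at\\\hline
upper tokens & the top only\\
lower tokens & the bottom only\\
$u$ & all facets except the top\\
$g_+$ & all facets except the bottom\\
$g_-$, $h_\pm$, posts & all facets except the front
\end{tabular}
\end{center}
Mirror images in different facets lie in disjoint open cubes. Thus each token contributes two points and the frame contributes $54$, so $|P|=w(V)+2e+58$. All coordinates are rationals with $O(\log M)$ bits.

We compare distances from a point $x$ using the affine functions
\[ \lambda_p(x)=|x-p|^2-|x|^2=|p|^2-2\langle p,x\rangle. \]
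Write $\bar p=(p_1,p_2)$, $\tau(p)=|p|^2-2p_3$ and $\beta(p)=|p|^2+2p_3$. Then $\lambda_p(x)=\tau(p)-2\langle\bar p,\bar x\rangle$ on the top and $\lambda_p(x)=\beta(p)-2\langle\bar p,\bar x\rangle$ on the bottom. For a token or post $p=\pi(a,b,s)$ we have
\begin{equation}\label{eq:saddle}
\tau(p)=\mu^2(2a^2-2s)+p_3^2,\qquad \beta(p)=\mu^2(2b^2+2s)+p_3^2,\qquad p_3^2=o(\mu^2),
\end{equation}
and $\lambda_p=o(1)$ on the whole cube. For the other red points,
\begin{align*}
\tau(u)&=0, & \tau(g_\pm)&=\tfrac25\mu^3(1+\mu^3), & \tau(h_\pm)&=\tfrac4{41},\\
\beta(u)&=\tfrac4{13}, & \beta(g_\pm)&=\tfrac45+o(1), & \beta(h_\pm)&=0.
\end{align*}

\begin{lemma}\label{lem:complete}
Let $S$ consist of the frame and a stable set of tokens. Then $S$, together with its mirror images in $P$, draws the cube.
\end{lemma}
\begin{proof}
Say that $p\in S$ is \emph{hidden} at a facet $F$ if each $x\in F$ is strictly closer to some other point of $S$ than to $p$. We show that every point of $S$ is hidden at each facet where it is not mirrored. Then for $x\in F$, a nearest point of $S$ is mirrored at $F$. It ties with this mirror image, and no selected blue point is closer. The lemma then follows from Lemma~\ref{lem:mirror}(a).

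\emph{The side facets.} On the front, $\lambda_u\leq-\frac6{13}$. There we have $\lambda_{h_\pm}\geq-\frac{18}{41}>-\frac6{13}$ and $\lambda_{g_-}>0$, while tokens and posts have value $o(1)$. So all of these points are hidden. At the other three side facets only the tokens have to be hidden. They are, because $\lambda_{g_-}\leq-\frac25+o(1)$ on the facet $x_2=-1$ and $\lambda_{h_\pm}\leq-\frac{14}{41}$ on the facet $x_1=\pm1$.

\emph{The point $g_+$ at the bottom.} Here $\lambda_{g_+}(x)-\lambda_u(x)=\frac{32-28x_2}{65}+o(1)>0$.

For the remaining cases we use convex combinations. Suppose that $\bar p=\sum_i\theta_i\bar q_i$ is a convex combination with $q_i\in S$ and $\sum_i\theta_i\tau(q_i)<\tau(p)$. Then $\sum_i\theta_i\lambda_{q_i}<\lambda_p$ on the top, so $p$ is hidden there. The same holds at the bottom with $\beta$ in place of $\tau$.

\emph{The point $u$ at the top.} The projection $\bar u$ is a convex combination of $\bar g_+$ and $\bar t_0=(0,2\mu)$, with coefficient $\frac{14}{39}+o(1)$ on $\bar t_0$. Since $\tau(t_0)=(-2+o(1))\mu^2$ and $\tau(g_+)=o(\mu^2)$, the combined $\tau$-value is less than $0=\tau(u)$.

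\emph{Upper tokens at the bottom.} Let $p\in S$ be an upper token at $(a,b)$, so that $\beta(p)=\mu^2(2b^2+2+o(1))$. If $b$ is even, take a supplier of row $b$ in $S$. If $b$ is odd, take suppliers of the rows $b-1$ and $b+1$, each with coefficient $\frac12$. In both cases the combined projection is $(\mu a',\mu b)$ for some $a'\in[0,M]$. By~\eqref{eq:saddle}, the combined $\beta$-value is at most $\mu^2(2b^2+o(1))$.

It remains to correct the first coordinate. Both points $(\pm\frac1{10},\mu b)$ are convex combinations of the projections of $h_\pm$ and $\pi(0,\pm2M,0)$, since $\frac1{10}\cdot\frac{41}9+\frac12<1$. All points involved have $|\beta|=O(M^2\mu^2)$. Mixing in one of these two combinations with a coefficient $O(M\mu)$ moves the projection to $\bar p=(\mu a,\mu b)$. This changes the combined $\beta$-value by $O(M^3\mu^3)=o(\mu^2)$, so it stays below $\beta(p)$.

\emph{Lower tokens at the top.} A lower token at $(a,b)$ has $\tau=\mu^2(2a^2+2+o(1))$, and the supplier of column $a$ has $\tau=\mu^2(2a^2-2+o(1))$. We correct the second coordinate in the same way, using $g_\pm$ and $\pi(\pm2M,0,0)$.
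\end{proof}

\begin{lemma}\label{lem:sound}
Let $Q\subseteq P$ draw the cube, and let $T$ be the set of tokens that belong to $Q$ together with their mirror image. Then $T$ is stable.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:mirror}(b), every point of a facet $F$ has a nearest neighbor in $Q$ that is mirrored at $F$, with its mirror image in $Q$. We apply this at several points.

Only $g_+$ and $u$ are mirrored at the front, so one of them is in $Q$. At $(0,1,-1)$ we have $\lambda_{g_+}=-\frac25+o(1)$, while every point other than $u$ that is mirrored at the bottom has value at least $-o(1)$. So $u\in Q$ in either case. At $(0,0,1)$ we have $\lambda_u=0$. Every point other than $t_0$ that is mirrored at the top has $\tau>0$; for the posts $\pi(0,\pm2M,0)$ this is due to the term $p_3^2$ in~\eqref{eq:saddle}. Hence $t_0\in T$.

Let $p\in T$ be an upper token that needs row $r$, so that $2\leq r\leq M$. At $x=(0,2\mu r,-1)$, a token or post $\pi(a,b,s)$ has $\lambda$-value
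\[ \mu^2\bigl(2(b-r)^2+2s-2r^2+o(1)\bigr). \]
The same formula holds for $h_\pm$ with $b=s=0$. The quantity $2(b-r)^2+2s$ is at most $4$ for $p$. It is at least $6$ for $h_\pm$, the posts, and the lower tokens outside row $r$, as these have $|b-r|\geq2$. The remaining points mirrored at the bottom are $u$ and $g_-$, with $\lambda$-values at least $\frac4{13}-o(1)$. So among the points mirrored at the bottom, only lower tokens in row $r$ can be as close to $x$ as $p$ is. Thus $T$ supplies row $r$.

For a lower token that needs column $r$, we argue in the same way at $x=(2\mu r,0,1)$ with the quantity $2(a-r)^2-2s$. Now $g_\pm$ obey the formula with $a=s=0$, and $\lambda_{h_\pm}(x)=\frac4{41}+o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Lemma~\ref{lem:complete}, applied to the set of all tokens, shows that $P$ draws the cube. Lemmas~\ref{lem:tokens} and~\ref{lem:complete} give $\opt(P)\leq2(w^*/2+2)+54$. Lemmas~\ref{lem:tokens} and~\ref{lem:sound} give $\opt(P)\geq2(w^*/2+2)$.
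\end{proof}

\subsection{Exact Algorithms}
\begin{proof}[Proof of Theorem~\ref{thm:exact}]
In \emph{Partitioned Subgraph Isomorphism} we are given a graph $H$ with $\ell$ edges and no isolated vertices, and a graph $G$ whose vertices are partitioned into classes indexed by $V(H)$. We must pick one vertex per class so that each edge of $H$ becomes an edge of $G$. Under ETH this cannot be done in time $g(\ell)|V(G)|^{o(\ell/\log\ell)}$~\cite{marxtw}. With classes of size three it includes $3$-coloring of $H$, which under ETH cannot be done in time $2^{o(\ell)}$~\cite{ipz}.

We build a demand system. Each vertex of $G$ becomes a cycle of $15$ items, in which the only demand of each item consists of its successor. Each edge of $G$ becomes an item with two singleton demands, one in the cycle of each endpoint. The root has one demand for each edge of $H$, consisting of the edges of $G$ between the two corresponding classes. If one of these sets is empty, the answer is no.

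A closed set contains the root, at least $\ell$ edge items, and at least one whole cycle from each class. Its weight is thus at least $W=(6\ell-2)+10\ell+60|V(H)|$. A solution gives a closed set of weight $W$. If there is no solution, every closed set contains two cycles from some class, so $w^*\geq W+60$. By Lemma~\ref{lem:embed}, a solution exists if and only if $\opt(P)\leq k:=W+58$. Both bounds follow, since $k=O(\ell)$ and $n=O(|V(G)|+|E(G)|)$.
\end{proof}

\section{Inapproximability}\label{sec:gap}
We prove Theorem~\ref{thm:main} by reduction from 3SAT. Let $\phi$ be a formula with $a$ variables and $b$ clauses. Put $r=\lceil6/\varepsilon\rceil$. Let $q$ be the smallest power of two that is at least $2r^2(4ar)^r$, at least $b$, and at least a sufficiently large constant depending on $\varepsilon$. Then $q$ is polynomial in the size of $\phi$. Let $\Omega=\F_q^{r+1}$.

A \emph{string} is a bit string of length at most $a$, viewed as an assignment to the first variables of $\phi$. An \emph{observer} is a function $o$ on strings such that $o(s0)$ and $o(s1)$ can be computed in polynomial time from $o(s)$ and the length of $s$. Each clause gives a \emph{clause observer}, with value $1$ if $s$ sets one of its literals to true and $0$ otherwise. We need a second kind of observer, which we call \emph{hash observers}.

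\begin{lemma}\label{lem:disperser}
One can construct in polynomial time $q^3$ observers with values in $\Omega$ such that, on any $q^r$ distinct strings of equal length, they together take at least $(1-1/q)|\Omega|$ distinct values.
\end{lemma}
\begin{proof}
Let $E$ be an irreducible polynomial of degree $a$ over $\F_q$, which can be found in polynomial time~\cite{shoup}. For an integer $h\geq2$, a polynomial $f$ of degree less than $a$, and $y\in\F_q$, put
\[ \Gamma(f,y)=\bigl(y,\ f(y),\ (f^h\bmod E)(y),\ \dots,\ (f^{h^{r-1}}\bmod E)(y)\bigr)\in\Omega. \]
Guruswami, Umans and Vadhan~\cite[Theorem~3.3]{guv} proved that every set $\mathcal F$ of at most $h^r$ such polynomials satisfies $|\Gamma(\mathcal F\times\F_q)|\geq(q-(a-1)(h-1)r)\,|\mathcal F|$. We choose $h$ as the power of two with $q/(4ar)<h\leq q/(2ar)$.

For a string $s$, let $f_s$ be the polynomial whose coefficients are the bits of $s$, starting with the constant term. For $y,\alpha,\gamma\in\F_q$ define
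\[ o_{y,\alpha,\gamma}(s)=\Gamma(f_s,y)+\gamma\,(1,\alpha,\dots,\alpha^r). \]
As $h$ and $q$ are powers of two, the last $r$ coordinates of $\Gamma$ are additive in $f$. Appending a bit therefore adds a vector that depends only on the observer, the bit and its position. So these functions are observers.

Given $q^r\geq h^r$ strings of equal length, let $A$ be the set of their values $\Gamma(f_s,y)$. Its density in $\Omega$ is
\[ \rho_A\geq\frac{h^r\cdot q/2}{q^{r+1}}\geq\frac1{2(4ar)^r}\geq\frac{r^2}q. \]
Consider the Cayley multigraph on $(\Omega,+)$ with the $q^2$ generators $\gamma(1,\alpha,\dots,\alpha^r)$, a small-bias set in the style of~\cite{aghp}. The normalized eigenvalue of the character indexed by $v\in\Omega\setminus\{0\}$ is
\[ \mathbb E_{\alpha,\gamma}\,(-1)^{\operatorname{Tr}(\gamma\sum_jv_j\alpha^j)}=\Pr_\alpha\Bigl[\sum_{j=0}^rv_j\alpha^j=0\Bigr]\in[0,r/q]. \]
No edge joins $A$ to the set $B$ of values that the observers miss. The expander mixing lemma~\cite{hlw} therefore gives $\rho_A\rho_B\leq(r/q)\sqrt{\rho_A\rho_B}$, and hence $\rho_B\leq1/q$.
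\end{proof}

We now define a demand system $\Phi$. Put $t=q^r$, and let $\Pi$ be the set of the first $2a^2t^2+1$ primes. For a string $s$ write $\langle s\rangle=\sum_js_j2^{j-1}$. The items are the root, a special item $\bot$, and
\begin{itemize}
\item an \emph{output} for each $\omega\in\Omega$;
\item a \emph{fingerprint} $(i,p,z)$ for $0\leq i\leq a$, $p\in\Pi$ and $z\in\mathbb Z/p\mathbb Z$;
\item a \emph{record} $(i,p,z,o,v)$ for each fingerprint $(i,p,z)$ and each hash or clause observer $o$, where $v$ ranges over $\Omega$ or $\{0,1\}$, respectively.
\end{itemize}
A string $s$ of length $i$ \emph{explains} this record if $z\equiv\langle s\rangle\pmod p$ and $v=o(s)$. We omit the records with $i=0$ that the empty string does not explain. We also omit the records of clause observers with $i=a$ and $v=0$. The demands are as follows.
\begin{enumerate}[label=(D\arabic*)]
\item For each $p\in\Pi$, the root demands the set of all fingerprints $(a,p,\cdot)$.
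\item For each observer $o$, the fingerprint $(i,p,z)$ demands the set of all records $(i,p,z,o,\cdot)$.
\item The record $(i,p,z,o,v)$ demands $\{(i,p,z)\}$. If $o$ is a hash observer, it also demands $\{v\}$.
\item If $i\geq1$, this record also demands the set of all records $(i-1,p,z',o,v')$ for which there is a bit $\sigma$ such that $z\equiv z'+\sigma2^{i-1}\pmod p$ and $o$ passes from $v'$ to $v$ on reading $\sigma$ at position $i$.
\end{enumerate}
We add $\bot$ to each of these demands, so that none is empty. The item $\bot$ has the demand $\{\omega\}$ for every output $\omega$. Each output $\omega$ has only the trivial demand $\{\omega\}$. The size of $\Phi$ is at most $q^C$ for an integer $C$ that depends only on $r$.

\begin{lemma}\label{lem:base}
If $\phi$ is satisfiable, $\Phi$ has a closed set with at most $q^4$ outputs. Otherwise, every closed set contains at least $(1-1/q)|\Omega|$ outputs.
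\end{lemma}
\begin{proof}
Given a satisfying assignment, take the root, all records explained by prefixes of the assignment, their fingerprints, and the values of the hash observers on these prefixes. This set is closed and has at most $(a+1)q^3\leq q^4$ outputs.

Now let $X$ be closed with fewer than $(1-1/q)|\Omega|$ outputs, so that $\bot\notin X$. Let $L_0$ consist of the empty string. For $i\geq1$, let $L_i$ be the set of strings of length $i$ on which all hash observers take values in $X$. By Lemma~\ref{lem:disperser}, $|L_i|<t$. Put $L'_i=L_{i-1}\times\{0,1\}$ for $1\leq i\leq a$. Each $L'_i$ contains fewer than $2t^2$ pairs of distinct strings $s,s'$, and each difference $\langle s\rangle-\langle s'\rangle$ has at most $a$ prime divisors. So there is a prime $p\in\Pi$ such that $s\mapsto\langle s\rangle\bmod p$ is injective on every $L'_i$. Fix this prime.

We show by induction on $i$ that every record $(i,p,z,o,v)\in X$ is explained by a string of $L_i$. For $i=0$ this holds by construction. For $i\geq1$, (D4) and the induction hypothesis show that every such record is explained by some $s\in L'_i$. By the choice of $p$, this string is determined by $z$ alone. By (D3) and (D2), $X$ contains a record $(i,p,z,o',v')$ for every observer $o'$, and the same $s$ explains all of them. By (D3), all hash values of $s$ lie in $X$, so $s\in L_i$.

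Finally, (D1) gives a fingerprint $(a,p,z)\in X$, and (D2) gives a record $(a,p,z,o,1)\in X$ for every clause observer $o$. A single string explains all these records, and this string satisfies $\phi$.
\end{proof}

Lemma~\ref{lem:base} only counts outputs. We compose $\Phi$ with itself to make its other items negligible.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $R=|\Omega|=q^{r+1}$. For each word $y$ over $\Omega$ of length less than $C$, take a copy of $\Phi$. For each word $y$ of length $C$, take a cycle of $q^C$ items in which the only demand of each item consists of its successor, and call one of these items the root of the cycle. In the copy for $y$, replace the demand of each output $\omega$ by the singleton containing the root for the word $y\omega$. The root of the whole system is the root for the empty word. Let $P$ be the point set that Lemma~\ref{lem:embed} constructs from this system. All of this takes polynomial time.

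The cycles have total weight $Z=4q^CR^C$ and no excess. There are at most $2R^{C-1}$ copies of $\Phi$, each contributing at most $6q^C$ to $w(V)+2e$. Therefore
\[ Z\leq n\leq Z+12q^CR^{C-1}+58=(1+O(1/q))\,Z. \]

Suppose that $\phi$ is satisfiable. Starting from the empty word, use the closed set of Lemma~\ref{lem:base} in every copy whose root is required, and take every cycle whose root is required. At most $q^{4j}$ words of length $j$ are used, each at a weight of at most $6q^C$. Hence
\[ \opt(P)\leq12q^{5C}+58\leq q^{6C}\leq R^{\varepsilon C}\leq n^\varepsilon. \]

Suppose that $\phi$ is unsatisfiable. If a closed set contains the root of a copy, its restriction to that copy is closed in $\Phi$. By Lemma~\ref{lem:base}, it then contains at least $(1-1/q)R$ outputs of the copy. By induction on the word length, every closed set contains at least $(1-1/q)^CR^C$ whole cycles. Hence $\opt(P)\geq w^*\geq(1-C/q)Z$. As $q$ is large in terms of $C$, we obtain $n-\opt(P)\leq n/\sqrt q$ and $n\leq q^{(r+3)C}$. With $\delta=1/(2(r+3)C)$ this gives $\opt(P)\geq n-n^{1-\delta}$.

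The statement about approximation follows by applying this gap with $\varepsilon/2$ in place of $\varepsilon$.
\end{proof}

\end{document}
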